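# Computable Approximations to Solomonoff Induction Must Reverse Their Predictions at a Sharp Linear Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The training of a large language model has been interpreted as a computable approach to the Solomonoff prior, and its next-token prediction as an approach to Solomonoff induction. We determine how steady such an approach can be. A training run *reverses* at a context when it moves from giving one bit probability at least $\beta>1/2$ to giving the other bit probability at least $\beta$. We prove two results. (1) The **per-token loss** of the Solomonoff prior can be attained with an arbitrarily slowly growing computable bound on reversals, but not with a constant bound. (2) Every run that converges to Solomonoff's **predictions** makes at least $(1-\delta)t/\log_2\frac{\beta}{1-\beta}$ reversals at *every* sufficiently late position $t$ of a single computable text, for any $\delta>0$. The constant is optimal and independent of the universal machine. The second result extends to randomized training and to approximate convergence, and we also find the exact exponential number of contexts at each reversal rate.

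## 1 Introduction

Solomonoff induction [11] is a natural ideal against which to measure large language models (LLMs). Wan and Mei [13] connect the two in two steps. They build from an LLM a computable lower bound $\overline M$ on the Solomonoff prior $M$, and argue that it moves toward $M$ as the training loss falls. They then take ratios and conclude that next-token probabilities approximate Solomonoff's conditional probabilities.

The strongest version of this picture would be a training process under which both approximations steadily improve. For the prior this is possible in principle, since $M$ can be enumerated from below. We ask how close to steady the predictions can be, with no restriction on architecture, model growth, optimizer or running time.

Our main result (Theorem 3) answers this to leading order. Suppose that a run eventually comes within $\varepsilon$ of Solomonoff's prediction at each context. At contexts of length $t$, the optimal worst-case number of reversals at confidence $\beta$ is

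$$(1+o(1))\,\frac{t}{\log_2\dfrac{\beta+\varepsilon}{1-\beta-\varepsilon}}.$$

For exact convergence and 90% confidence, this is one reversal per 3.17 bits of context. Moreover, the run comes arbitrarily close to this rate at all late positions of one computable text, although Solomonoff induction itself predicts that text almost without loss.

Approximating the loss is much cheaper (Theorem 2). For example, $O(\sqrt t)$ reversals suffice for excess loss $O(\sqrt t\log t)$. The two steps of [13] therefore have very different costs.

## 2 Related Works

Grau-Moya et al. [6] train neural networks to approach Solomonoff induction. Li and Teng [9] bound the prediction error of a single approximate predictor. Zenil et al. [14] point out that the increasing lower bound in [13] need not converge to $M$. We grant convergence and study the path taken.

Counting changes of mind goes back to Putnam [10]. Leike and Hutter [7] show that Solomonoff's conditionals are limit computable but not lower semicomputable; see also Sterkenburg [12]. This rules out approximation from below, but does not say how much oscillation is needed. The closest quantitative result we know in the literature is due to Beigel et al. [3]: an enumerable list of candidates containing the Kolmogorov complexity of an $n$-bit string must, in the worst case, have $\Omega(n)$ entries, with a machine-dependent constant. Bounds on complexity do not transfer directly to predictions. Averaging $M$ over a flip of one fixed position loses only a factor of two, yet makes every prediction there equal to $1/2$.

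Our proof uses the game method of algorithmic information theory. The idea of recursively amplifying a small forced waste of mass comes from Gács [5] and Andreev and Kumok [1]; see also Bauwens and Kuznetsov [2]. What we add is a sweep that forces reversals at all depths simultaneously, and a way to chain sweeps along one text at asymptotically no extra cost.

## 3 Preliminaries

### 3.1 The Solomonoff Prior and Its Predictions

Let $\mathbb B=\{0,1\}$ and $\bar b=1-b$. We write $\varnothing$ for the empty string and $x\preceq y$ when $x$ is a prefix of $y$. The symbol $\log$ denotes the base-two logarithm.

A semimeasure is a function $M:\mathbb B^*\to[0,1]$ with $M(x)\ge M(x0)+M(x1)$. Thus every prefix-free set $S$ of extensions of $v$ satisfies

$$M(v)\ge\sum_{u\in S}M(u).\tag{1}$$

Throughout, $M$ is any lower semicomputable semimeasure with the following property.

**(U)** For every lower semicomputable $w\ge0$ with $\sum_xw(x)\le1$, there is an integer $q$ such that $w\le qM$.

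This covers the Solomonoff prior $\sum_{p:U(p)=x*}2^{-|p|}$, whether $U$ is a universal monotone machine or a universal prefix machine [8, Chapter 4]. By (U), we can fix computable rationals $M_s(x)$, nondecreasing in $s$ with limit $M(x)$, and a constant $c_0>0$ such that

$$M_0(x)\ge c_0\,2^{-|x|}(|x|+1)^{-2}.\tag{2}$$

Solomonoff's normalized prediction is

$$p(b\mid x)=\frac{M(xb)}{M(x0)+M(x1)}.$$

### 3.2 Training Runs and Reversals

> **Definition 1 (Training Run).** A *run* is an algorithm that, given a checkpoint $s\in\mathbb N$ and a context $x$, outputs a rational probability distribution $P_s(\cdot\mid x)$ on $\mathbb B$. It may read a sequence of fair coins shared by all $(s,x)$, and must halt almost surely.
>
> - It is *$\varepsilon$-accurate* if $\Pr[\,|P_s(1\mid x)-p(1\mid x)|>\varepsilon+\eta\,]\to0$ as $s\to\infty$, for every $x$ and $\eta>0$.
> - A deterministic run has *excess loss* $r\ge0$ if $\liminf_sP_s(x)\ge2^{-r(|x|)}M(x)$ for every $x$, where $P_s(x)=\prod_iP_s(x_i\mid x_{<i})$.
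> - For $1/2<\beta<1$, $\operatorname{Rev}_\beta(x)$ is the supremum of the $k$ for which there are $s_0<\dots<s_k$ and alternating bits $b_0,\dots,b_k$ with $P_{s_i}(b_i\mid x)\ge\beta$. It is zero if there is no such $k$.

The coins can represent initialization, stochastic optimization, and data sampled from a computable source.

We use one elementary estimate twice. Suppose $P_s(b\mid x)$ is proportional to $F_s(b)$, where each $F_s(b)$ is nondecreasing in $s$ and lies in $[f,F]$, with $f>0$. At each reversal,

$$F_{s_i}(b_i)\ge\frac{\beta}{1-\beta}F_{s_i}(b_{i-1})\ge\frac{\beta}{1-\beta}F_{s_{i-1}}(b_{i-1}).$$

Consequently,

$$\operatorname{Rev}_\beta(x)\le\frac{\log(F/f)}{\log(\beta/(1-\beta))}.\tag{3}$$

## 4 Main Results

### 4.1 The Reversal Cost of Approximating the Solomonoff Prior

> **Theorem 2 (Approximating the Loss).** Fix a rational $\beta\in(1/2,1)$.
>
> 1. **Construction.** Let $h$ be a computable nondecreasing integer function with $2\le h(t)\le t$ for $t\ge2$. There is a deterministic run, independent of $\beta$, whose predictions converge, which has $\operatorname{Rev}_\beta(x)=O(h(|x|))$, and whose excess loss is
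> $$r(t)=O\Big(1+\sum_{n=2}^t\frac{\log h(n)}{h(n)}\Big).$$
> 2. **Lower bound.** There is $c_\beta>0$ such that every deterministic run with excess loss $r$ satisfies
> $$\max_{|x|<n}\operatorname{Rev}_\beta(x)\ge c_\beta\log\frac{n}{r(n)+\log n}-O(1).$$

In particular, any unbounded $h$ gives $r(t)=o(t)$, whereas a bounded number of reversals forces $r(t)=\Omega(t)$.

*Proof of part 1.* By (3), it suffices to predict from masses that have a small range. We obtain them by repeated renormalization.

A *table* of width $L$ is a computable sequence $N_0\le N_1\le\cdots$ of positive rational functions on $\mathbb B^L$ with a finite limit $N$. We extend these functions to shorter strings by summing over extensions. The *growth* of the table is $\ln(N(\varnothing)/N_0(\varnothing))$. Lemma 6 in the appendix turns a table of growth at most $D$ into a table $N'$ such that, for $|y|\le L$,

$$N'_0(y)\ge2^{-|y|},\qquad N'(\varnothing)\le2+D,\qquad N'(y)\ge\frac{N(y)}{N(\varnothing)}.\tag{4}$$

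Fix $C\ge4$ and a power of two $W\ge2$. Given a table $N$ of width $L\in\{W,2W,4W,\dots\}$ and growth at most $CL$, form $N'$ and predict $L$ bits as follows.

- If $L=W$, use the ratios $N'_s(yb)/N'_s(y)$.
- If $L>W$, predict the first half $y$ recursively from the marginal of $N'$ on $\mathbb B^{L/2}$. Predict the second half recursively from the table $y'\mapsto N'(yy')$.

By (4), these smaller tables have growth at most $\ln((C+2)L)+(L/2)\ln2\le CL/2$, so the recursion is valid. All predictions converge. By (3) and (4), each reverses $O(W)$ times.

By induction and (4), the limiting probability of any $y$ with $|y|\le L$ is at least $2^{-E(L)}N(y)/N(\varnothing)$, where

$$E(W)=\log((C+2)W),\qquad E(L)=\log((C+2)L)+2E(L/2).$$

Summing over dyadic widths gives $E(L)=O(L\log W/W)$.

Now predict the first two bits of the text uniformly. After a prefix $v$ of length $L=2,4,8,\dots$, predict the next $L$ bits from the table

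$$N_s(y)=\sum_{k=0}^L2^{k-L}M_s(vy_{1:k}),$$

with $W$ the largest power of two not exceeding $h(L)$. Here $N(\varnothing)\le(L+1)M(v)$ and $N_0(\varnothing)\ge M_0(v)$. By (2), the growth is at most $CL$ for a constant $C$ depending only on $M$.

Also $N(y)\ge M(vy)$ whenever $|y|\le L$. The limiting probability of $y$ after $v$ is therefore at least

$$\frac{2^{-E(L)}}{L+1}\cdot\frac{M(vy)}{M(v)}.$$

The ratios of $M$ telescope over the blocks. Each block adds excess loss

$$E(L)+\log(L+1)=O\Big(\frac{L\log h(L)}{h(L)}\Big)=O\Big(\sum_{L/2<n\le L}\frac{\log h(n)}{h(n)}\Big).$$

Summing over the blocks with $L<t$ proves the claim. ∎

*Proof of part 2.* Fix $n$. A *$0$-tree* is a singleton in $\mathbb B^n$. An *$(e+1)$-tree* is a union of two $e$-trees, one extending $u0$ and the other extending $u1$, for some $u$. A string $u$ is *branching* in a set if both $u0$ and $u1$ have extensions in that set. Each member of an $e$-tree has exactly $e$ branching prefixes.

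Choose a rational $\xi\in(0,1/2)$ whose binary entropy satisfies $H_2(\xi)<\frac12\log(1/\beta)$. Put $e_0=n$ and $e_{k+1}=\lceil\xi e_k\rceil$. We search effectively for nested $e_k$-trees $S_k$ and checkpoints $s_k$, starting from $S_0=\mathbb B^n$ and $s_0=0$.

Given $S_k$ and $s_k$, put $b=k\bmod2$. Call a branching string $u$ *turned* if $P_s(b\mid u)\ge\beta$ for some $s>s_k$. Let $T_k$ consist of the $x\in S_k$ that continue with $b$ after each unturned branching prefix. This set is enumerable. Let $S_{k+1}$ be the first $e_{k+1}$-tree found in $T_k$, if there is one. All its branching strings are turned, and we search for a checkpoint $s_{k+1}$ by which they have all turned. Thus every branching string of $S_k$ has at least $k-1$ reversals.

For all $n\ge1$ and $k\le n$, give the $i$th enumerated member of $T_k$ weight $1/(i(n+1)^4)$. The total weight is at most one. By (U), every $x\in T_k$ satisfies, for all large $s$,

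$$P_s(x)\ge\frac{2^{-r'}}{|T_k|},\qquad r'=r(n)+4\log(n+1)+O(1).$$

Fix such an $s>s_k$ and walk through $S_k$. Choose $b$ at unturned branching strings, and a least likely bit under $P_s$ at turned ones. The resulting $x\in T_k$ has $P_s(x)\le\beta^{e_k}$. Hence

$$\log|T_k|\ge e_k\log(1/\beta)-r'.$$

If $e_k\log(1/\beta)\ge2r'$, it follows that

$$|T_k|>2^{H_2(\xi)e_k}\ge\sum_{i<e_{k+1}}\binom{e_k}{i}.$$

Lemma 7 then shows that $S_{k+1}$ exists. Since $e_k\ge\xi^kn$, the search succeeds for at least $\log(n/r')/\log(1/\xi)-O(1)$ stages. ∎

> **Takeaway 1.** Solomonoff's per-token loss can be reached with very few reversals, though not with a bounded number.

### 4.2 The Reversal Cost of Approximating Solomonoff Induction

Fix rationals $\beta>1/2$ and $\varepsilon\ge0$ with $\alpha=\beta+\varepsilon<1$, and put

$$\Lambda=\log\frac{\alpha}{1-\alpha}.$$

For $0<\kappa<1$, let $Z_t(\kappa)$ be the number of $x\in\mathbb B^t$ with $\operatorname{Rev}_\beta(x)\ge\kappa t/\Lambda$.

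> **Theorem 3 (Approximating the Predictions).**
>
> 1. **Every position.** For every $\varepsilon$-accurate run and every $\delta>0$, there is a computable infinite sequence $\omega$ such that, almost surely, for all sufficiently large $t$,
> $$\operatorname{Rev}_\beta(\omega_{1:t})\ge(1-\delta)\frac t\Lambda.$$
> 2. **Many contexts.** For every $\varepsilon$-accurate run and every $\kappa\in(0,1)$, almost surely $Z_t(\kappa)\ge2^{(1-\kappa)t-o(t)}$.
> 3. **Optimality.** One deterministic $\varepsilon$-accurate run satisfies
> $$\max_{|x|=t}\operatorname{Rev}_\beta(x)\le\frac t\Lambda+O(\log t),\qquad Z_t(\kappa)\le2^{(1-\kappa)t+O(\log t)}\quad\text{for all }\kappa.$$

*Proof of part 3.* Let $p_s(b\mid x)$ be proportional to $M_s(xb)$. Obtain $P_s$ by moving $p_s$ a distance $\varepsilon$ toward $1/2$, stopping if it reaches $1/2$. This run is $\varepsilon$-accurate, and $P_s(b\mid x)\ge\beta$ exactly when $p_s(b\mid x)\ge\alpha$. For $|x|=t$, (2) and (3) give

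$$\Lambda\operatorname{Rev}_\beta(x)\le t+\log M(x)+O(\log t).$$

Both bounds follow from $\sum_{|x|=t}M(x)\le1$. ∎

For the lower bounds, we enumerate a weight function $w$, which $M$ must dominate. Raising the mass on one side of a context either moves the run's prediction or shows that $M$ holds more mass there than we requested. If the second outcome is frequent, we can certify mass in $M$ at a discount. Recursion compounds the discount, so the second outcome cannot prevail at every level.

Fix an $\varepsilon$-accurate run. Choose rationals $R>R'>2^\Lambda$, $\sigma\in(0,1/4)$, and $\theta>0$ such that

$$\frac{R'}{(R'+1)(1+\theta)}>\alpha.\tag{5}$$

At the end we take $R$ close to $2^\Lambda$ and $\sigma$ close to zero. Set

$$\tau=\frac{R-R'}{2(R-1)},\qquad\Gamma=\frac{\theta\sigma\tau}{R},\qquad\gamma=\frac{\Gamma}{2(1+\Gamma)}.$$

We define deterministic procedures $\mathrm{Raise}_j(z,m)$, whose purpose is to certify $M(z)\ge m$. They use an integer $q$ as a guess for the constant in (U). The procedure $\mathrm{Raise}_0(z,m)$ adds $qm$ to $w(z)$ and returns. For $j\ge1$, the procedure is built from attempts.

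**Attempts.** An attempt has a root $v$, a horizon $H>|v|$, an initial mass $\mu$, and a direction bit for each of its rounds $1,\dots,g$. Its *leaves* are the length-$H$ extensions of $v$.

To *order* an amount $a$ at a leaf $x$ in round $i$ means to call $\mathrm{Raise}_{j-1}(x1^i0,a)$ and wait for it to return. Let $A(u)$ be the total ordered so far in this attempt at leaves extending $u$.

Round $0$ orders $\mu$ in total, divided equally among the leaves. Each later round begins with the same total $a$ at every leaf. With $b$ the direction of the round, it runs $\mathrm{Sweep}(v)$.

> **Algorithm 1: $\mathrm{Sweep}(u)$**
>
> 1. If $u$ is a leaf, order $(R-1)a$ at $u$ and exit.
> 2. Run $\mathrm{Sweep}(ub)$.
> 3. If $A(ub)\ge R'A(u\bar b)$, *test* $u$. Let this be the $\nu$th test of the computation. Search in parallel for an $s$ of either kind below, and act on the first one found.
>    - **Pass:** $s$ exceeds the checkpoints of all earlier passes, and $\Pr[P_s(b\mid u)\ge\beta]>1-2^{-\nu}$. Record $s$ and continue.
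>    - **Stop:** $M_s(u)>(1+\theta)A(u)$. Exit $\mathrm{Sweep}(u)$.
> 4. Run $\mathrm{Sweep}(u\bar b)$.

The search is effective because the probability in the pass condition is lower semicomputable.

After the sweep, a leaf $x$ is *bad* if some $u$ with $v\preceq u\prec x$ did not pass in this round. If more than a fraction $\sigma$ of the leaves are bad, the attempt *aborts*. Otherwise it orders $(R-1)a$ at every leaf that the sweep missed, which completes the round. The attempt *succeeds* if it completes all its rounds. It orders at most $R^g\mu$ in total, and at least $\mu$ if it aborts.

**The procedure $\mathrm{Raise}_j(z,m)$ for $j\ge1$.** For $g\ge1$, let $\ell_g$ be the least integer with $2^{\ell_g}\ge R^gg^3(g+1)/\gamma$. Put

$$d_g=|z|+\sum_{i\le g}\ell_i,\qquad K_g=\frac{g(g+1)}2,\qquad\mu_g=mg^22^{-\ell_g}.$$

Then

$$R^g\mu_g\le\frac{\gamma m}{g(g+1)},\qquad d_g=(1+o(1))K_g\log R.\tag{6}$$

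The procedure works in generations. Starting from $z_0=z$, generation $g$ seeks one successful $g$-round attempt, whose root $z_g$ extends $z_{g-1}$ and has length $d_g$.

The positive-numbered rounds of these successful attempts are called *kept* and are numbered consecutively. The first $g$ generations thus contain $K_g$ kept rounds. Let $\Phi_g(y)$ be the expected number of these $K_g$ rounds in which a uniformly random infinite extension of $y$ begins with a bad leaf. This rational number is computable once generation $g$ has ended, and $\Phi_0=0$.

In generation $g$, call a length-$d_g$ extension $v$ of $z_{g-1}$ *eligible* if

$$\Phi_{g-1}(v)\le\Phi_{g-1}(z_{g-1})+1.\tag{7}$$

Try the eligible roots in lexicographic order. Each attempt has horizon $d_{g^2}+1$, initial mass $\mu_g$, and direction $(K_{g-1}+i)\bmod2$ in round $i$.

- If an attempt succeeds, call its root $z_g$ and begin generation $g+1$.
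- If it aborts, let $D$ be the total ordered by all aborted attempts of this call. Return if $(1+\Gamma)D\ge m$. Otherwise try the next root.

The procedure cannot run out of roots without returning. Indeed, $\Phi_{g-1}(v)$ has mean $\varphi=\Phi_{g-1}(z_{g-1})\le K_{g-1}$ over the $2^{\ell_g}$ extensions. By Markov's inequality, the eligible fraction is at least $1/(\varphi+1)\ge g^{-2}$. If all eligible attempts abort, then $D\ge2^{\ell_g}g^{-2}\mu_g=m$.

> **Lemma 4 (Cost).** Whether or not it returns, $\mathrm{Raise}_j(z,m)$ adds at most $q(1-\gamma)^jm$ to $w$.

*Proof.* The case $j=0$ is immediate. Let $j\ge1$ and consider any moment during the call. The attempts aborted before the current one ordered less than $m/(1+\Gamma)=(1-2\gamma)m$. The earlier successful attempts and the current attempt belong to distinct generations, so by (6) they order at most $\gamma m$. All orders therefore sum to at most $(1-\gamma)m$. Apply the induction hypothesis to each order. ∎

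> **Lemma 5 (Soundness).** Suppose the final weights satisfy $w\le qM$. Then, in a computation with parameter $q$, every test ends, and $M(z)\ge m$ whenever a call $\mathrm{Raise}_j(z,m)$ returns.

*Proof.* We use induction on $j$. For $j=0$, we have $qm\le w(z)\le qM(z)$.

Consider an attempt at level $j\ge1$. Each leaf receives at most one order per round, and the strings $x1^i0$ form a prefix-free set. By induction and (1), $M(u)\ge A(u)$ whenever no order is pending.

*Every test ends.* If the stop condition never holds at a tested string $u$, then $M(u)\le(1+\theta)A(u)$. By the condition for testing and (5),

$$p(b\mid u)\ge\frac{M(ub)}{M(u)}\ge\frac{A(ub)}{(1+\theta)A(u)}\ge\frac{R'}{(R'+1)(1+\theta)}>\beta+\varepsilon.\tag{8}$$

Accuracy gives $\Pr[P_s(b\mid u)\ge\beta]\to1$, so the test passes.

*An abort certifies extra mass.* Consider the final sweep of an aborted attempt with root $v$. Call a leaf *covered* if it extends a string that stopped in this sweep. Every missed leaf is covered.

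On the path from $v$ to each bad leaf, take the first string $u$ that did not pass. The strings so obtained form a prefix-free set, and the leaves extending them are exactly the bad leaves. Each such $u$ was visited, because all earlier strings on its path passed. There are two cases.

- If $u$ stopped, all its leaves are covered.
- If $u$ was not tested, let $f$ be the fraction of leaves extending $ub$ that were missed. At step 3, the leaves extending $u\bar b$ still had total $a$ each. Thus $R-(R-1)f<R'$, which gives $f>2\tau$.

In both cases, at least a fraction $\tau$ of the leaves extending $u$ are covered. Hence at least a fraction $\sigma\tau$ of all leaves are covered.

Let $S$ be the set of prefix-minimal stopped strings. For $u\in S$, the value $A(u)$ has not changed since the stop. Apply (1) to $S$ together with the uncovered leaves. Since every leaf has total between $a$ and $Ra$,

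$$M(v)\ge A(v)+\theta\sum_{u\in S}A(u)\ge\Big(1+\frac{\theta\sigma\tau}R\Big)A(v)=(1+\Gamma)A(v).\tag{9}$$

*Returning is justified.* An aborted root of generation $g$ is incomparable with the other roots of that generation. It is therefore also incomparable with all later roots, which extend $z_g$. So the aborted roots form a prefix-free set of extensions of $z$. On return, (1) and (9) give $M(z)\ge(1+\Gamma)D\ge m$. ∎

*Proof of Theorem 3, parts 1 and 2.* For each $q\ge1$, compute $j_q$ such that $2q(1-\gamma)^{j_q}\le2^{-q}$. Run $\mathrm{Raise}_{j_q}(\varnothing,2)$ with parameter $q$. Dovetail these computations, letting all of them add to one function $w$, initially zero.

The function $w$ is lower semicomputable, and Lemma 4 gives $\sum_xw(x)\le1$. By (U), $w\le qM$ for some $q$. Fix that computation.

Since $M(\varnothing)\le1$, Lemma 5 shows that its outermost call never returns. Choose a nonreturning call of least level. This level is positive, all subcalls of the call return, and all its tests end. The call therefore completes infinitely many generations. Its roots $z_0\prec z_1\prec\cdots$ define a sequence $\omega$. This sequence is computable, since we need only $q$ and the position of the call in the computation.

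Each kept round has at most a fraction $\sigma$ of bad leaves. With (7), this gives $\Phi_g(z_g)\le\Phi_{g-1}(z_{g-1})+1+\sigma g$, and hence

$$\Phi_g(z_g)\le\sigma K_g+g.\tag{10}$$

We now convert passes into reversals. A pass at the $\nu$th test asserts an inequality $P_s(b\mid u)\ge\beta$ that fails with probability less than $2^{-\nu}$. By the Borel–Cantelli lemma, almost surely only finitely many of these assertions fail. We work on this event.

Let $u$ extend $z_G$, with $|u|=O(G^2)$. Generation $i$ has horizon $d_{i^2}+1=\Omega(i^4)$, which exceeds $|u|$ except in the first $O(\sqrt G)$ generations. Those generations contain $O(G)$ kept rounds. Thus $u$ extends the root and is shorter than the horizon in a block of $K_G-O(G)$ consecutive kept rounds ending with round $K_G$.

The directions of these rounds alternate, and the checkpoints of passes increase. Let $F(u)$ count the rounds of the block in which $u$ did not pass. Deleting one term from a binary sequence removes at most two alternations, so

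$$\operatorname{Rev}_\beta(u)\ge K_G-2F(u)-O(G),\tag{11}$$

uniformly over such $u$. In a round counted by $F(u)$, every leaf extending $u$ is bad. Therefore

$$F(u)\le\Phi_G(y)\quad\text{for every }y\succeq u.\tag{12}$$

For part 1, take $u=\omega_{1:t}$, and choose $G$ with $d_G\le t<d_{G+1}$. By (12), (7) and (10),

$$F(u)\le\Phi_G(z_{G+1})\le\sigma K_G+G+1.$$

Equations (11) and (6) now give

$$\operatorname{Rev}_\beta(\omega_{1:t})\ge(1-2\sigma-o(1))\frac t{\log R}.$$

Choosing $R$ and $\sigma$ with $(1-2\sigma)/\log R>(1-\delta)/\Lambda$ proves part 1.

For part 2, fix $\kappa'\in(\kappa,1)$, and choose $R$ and $\sigma$ with $(1-4\sigma)\kappa'/\log R>\kappa/\Lambda$. For large $t$, let $G$ be largest with $d_G\le\kappa't$. By (12), the mean of $F(u)$ over the length-$t$ extensions of $z_G$ is at most $\Phi_G(z_G)$. By (10), at least half of these extensions have $F(u)\le2\sigma K_G+2G$. For each of them, (11) and (6) give

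$$\operatorname{Rev}_\beta(u)\ge(1-4\sigma-o(1))\frac{\kappa't}{\log R}\ge\frac{\kappa t}\Lambda.$$

Almost surely, then, $Z_t(\kappa)\ge2^{(1-\kappa')t-1}$ for all large $t$. Letting $\kappa'$ decrease to $\kappa$ along a sequence proves part 2. ∎

Inequality (8) also bounds the unnormalized ratio. Parts 1 and 2 therefore hold equally for algorithms that approximate $M(xb)/M(x)$ for both bits $b$.

> **Takeaway 2.** To leading order, no training method that reaches Solomonoff's predictions is steadier in the worst case than plain enumeration of the prior.

### 4.3 Consequences for LLMs as Approximate Solomonoff Inductors

1. **Steady improvement of the prior does not carry over to predictions.** Suppose the construction of [13] were strengthened to give computable positive rationals $\overline M_s(x)\to M(x)$ for every $x$. Their normalized ratios would form a $0$-accurate run. Theorem 3 would apply even if every $\overline M_s(x)$ increased monotonically.

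2. **Small excess loss does not give Solomonoff's predictions.** Take $h(t)=\max\{2,\lfloor t/\log t\rfloor\}$ in Theorem 2. The resulting run converges, has excess loss $O(\log^3t)$, and has $o(t)$ reversals at every confidence level. By Theorem 3, it is not $\varepsilon$-accurate for any $\varepsilon<1/2$.

3. **The instability occurs on an easy text.** Since $\omega$ is computable, (U) gives $M(\omega_{1:n})=\Omega(n^{-2})$. Solomonoff's total log loss on its first $n$ bits is therefore $O(\log n)$. On those same bits, the run makes at least $(1-\delta-o(1))n^2/(2\Lambda)$ reversals.

## 5 Conclusion

We have determined how steadily a computable training process can approach Solomonoff induction. Reaching its per-token loss requires only that the number of reversals be unbounded. Reaching its predictions requires a linear number, with a sharp constant that depends only on confidence and accuracy. Every accurate run comes arbitrarily close to that rate at all late positions of some computable text. The limit applies to any strengthening of the LLM–Solomonoff correspondence that asserts convergence at every context.

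## Appendix

### A Limitations

The results are asymptotic and concern a binary alphabet. The text in Theorem 3 depends on the run and on $\delta$, and may be extremely slow to compute. We make no claim about reversal counts on natural language at practical training budgets.

Theorem 2 concerns deterministic runs. It identifies when sublinear excess loss is possible, but its quantitative bounds do not match. For excess loss $O(\sqrt t\log t)$, the optimal number of reversals lies between $\Omega(\log t)$ and $O(\sqrt t)$, and we have not determined it.

### B Two lemmas about tables and trees

**Lemma 6.** From a table $N$ of width $L$ and growth at most $D$, one can uniformly compute a table $N'$ satisfying (4).

*Proof.* Set $N_{-1}=0$. For $y\in\mathbb B^L$, define

$$N'_s(y)=2^{-L}+\sum_{i=0}^s\frac{N_i(y)-N_{i-1}(y)}{N_i(\varnothing)}.$$

This is nondecreasing in $s$, and the first inequality of (4) is immediate. The third follows from $N_i(\varnothing)\le N(\varnothing)$. For the second, the inequality $1-1/a\le\ln a$ gives

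$$N'_s(\varnothing)=2+\sum_{i=1}^s\Big(1-\frac{N_{i-1}(\varnothing)}{N_i(\varnothing)}\Big)\le2+\ln\frac{N_s(\varnothing)}{N_0(\varnothing)}\le2+D.\qquad∎$$

The next lemma is a known tree form of the Sauer–Shelah bound; compare [4]. We include its proof for completeness.

**Lemma 7.** A subset of an $e$-tree that contains no $k$-tree has at most $\sum_{i<k}\binom ei$ elements.

*Proof.* Let $f(e,k)$ be the largest possible size. Then $f(e,0)=0$, and $f(0,k)\le1$ for $k\ge1$. For $e,k\ge1$, split the subset between the two halves of the $e$-tree. Neither part contains a $k$-tree, and at least one contains no $(k-1)$-tree. Thus $f(e,k)\le f(e-1,k)+f(e-1,k-1)$, and Pascal's identity completes the induction. ∎
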